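# Lower critical dimension of the asymmetry-driven satisfiability transition in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network cannot store memories if its synapses are too close to antisymmetric. For strongly diluted networks, replica theory places this transition on the line $\eta=-1+2\kappa^2\alpha$, where $\eta$ is the degree of symmetry, $\kappa$ the margin and $\alpha$ the load. We ask which wiring graphs can reach this line. We consider vertex-transitive graphs with $N$ neurons, degree $C\to\infty$ and $\log N=C^{o(1)}$, with the symmetry averaged over neurons. We prove that the line is reached at some positive load if and only if the random walk on the graph is transient, in the sense that its rescaled return probabilities are summable. On large tori with diverging interaction range, the line is therefore reached at small load in dimension $d\ge3$, and never for $d=1,2$. As $\alpha\to0$ at fixed margin, it is missed by $(6+o(1))\kappa^4\alpha^4$ in one dimension and by $\exp[-(\pi/12+o(1))/(\kappa^2\alpha^2)]$ in two.

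## 1 Introduction

In an associative memory of the Hopfield type [1], patterns are stored as fixed points of a threshold dynamics. Gardner [2] treated storage as a constraint satisfaction problem (CSP) for the synapses. When the rows of the synaptic matrix can be chosen separately, each neuron is a perceptron, and the solution is rigorous [3]. The wiring then enters the problem of each neuron only through its number of inputs. This changes once the correlation $\eta$ between reciprocal synapses is prescribed.

Gardner, Gutfreund and Yekutieli (GGY) [4] studied the latter problem with replicas, for strong dilution. With $\alpha$ patterns per connection and margin $\kappa>0$, their SAT/UNSAT boundary contains the segment $\alpha\le1/(\kappa^2+2)$ of the line
$$\eta_0=-1+2\kappa^2\alpha .\tag{1}$$
Inside this segment the solutions disappear while their overlap is still below one. Aguirre-López, Pastore and Franz [5] showed that the replica-symmetric solution is stable there. They also explained the transition through a model with one pattern, whose critical solutions consist of a fixed symmetric part and a divergence-free flow on the graph.

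The validity of the GGY theory has been discussed in terms of how strongly the network must be diluted [4–6]. Here we ask a different question: **which wiring geometries can reach the line (1)?** Two observations suggest an answer.

(i) On the line, the symmetric part of the synaptic matrix must be the Hebb matrix, and the stability constraints must be essentially tight. The antisymmetric part $J^-$ has to cancel the Hebbian crosstalk by itself.

(ii) For two patterns $\xi^\mu,\xi^\nu$, the quantity $J^-_{ij}(\xi_i^\mu\xi_j^\nu+\xi_i^\nu\xi_j^\mu)$ is antisymmetric in $i,j$, so it is a flow. Unlike the flow of [5], it has sources, which are given by the crosstalk. Random sources can be drained at finite energy per site only on a transient graph.

Our main contribution is to turn this picture into a necessary and sufficient criterion for vertex-transitive graphs of large degree. For spatial networks in one and two dimensions we also find the small-load asymptotics of the true boundary, including the constants. The proofs use no replicas.

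The effect of wiring on networks with *given* Hebbian couplings was studied by Canning and Gardner [7], in terms of closed loops, and by Löwe and Vermet [8], in terms of the spectral gap. Recent work on reciprocity concerns, for instance, dynamical attractors [9] and rank obstructions to learning in mechanical networks [10]. We know of no earlier result on how the line (1) depends on dimension.

Several of our tools are borrowed. The relation between transience and flows of finite energy is classical [11]. The obstruction in two dimensions is of the kind found by Imry and Ma [12], and it also appears in optimal matching [13] and in disordered interfaces [14]. Self-avoiding-path polynomials are a standard tool in inference [15].

The paper is organized as follows. In Sec. 2 we define the CSP and state the results. In Sec. 3 we construct solutions and certificates of unsatisfiability, and prove the criterion. In Sec. 4 we treat finite-dimensional networks, and in Sec. 5 we discuss the outcome. Three lemmas are proved in the appendices.

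## 2 CSP for asymmetric networks on a general graph

Consider a sequence of vertex-transitive simple graphs $G=(V,E)$, with $N$ neurons and degree $C$, such that
$$C\to\infty,\qquad \log N=C^{o(1)} .\tag{2}$$
We write $j\sim i$ or $j\in\partial i$ for neighbours. Fix $\alpha,\kappa>0$ and draw $P=\lfloor\alpha C\rfloor$ patterns with independent uniform entries $\xi_i^\mu=\pm1$. The symbol $o(1)$ denotes convergence to zero in probability along the sequence, and "w.h.p." means with probability tending to one.

A *solution* is a real matrix $J$, supported on the edges, such that
$$\sum_jJ_{ij}^2=1,\qquad \Delta_i^\mu:=\xi_i^\mu\sum_jJ_{ij}\xi_j^\mu\ge\kappa\qquad\text{for all }i,\mu .\tag{3}$$
These are the couplings of [5] divided by $\sqrt C$. The overlap of two matrices is $\langle J,J'\rangle=N^{-1}\sum_{ij}J_{ij}J'_{ij}$, with norm $\|\cdot\|$, and we put $J^\pm=(J\pm J^{\mathsf T})/2$. Define
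$$\eta_i(J)=\sum_jJ_{ij}J_{ji},\qquad \eta(J)=\frac1N\sum_i\eta_i(J),\qquad \eta_*=\min_{J\text{ solution}}\eta(J),$$
with $\eta_*=+\infty$ if there is no solution. Every solution has $\|J^\pm\|^2=(1\pm\eta(J))/2$.

In [5] all the $\eta_i$ are required to be equal. Our lower bounds apply a fortiori to that problem. The solutions we construct satisfy (3) exactly, and satisfy the extra requirement in the form $\max_i|\eta_i(J)-\eta(J)|=o(1)$.

Let $W_{ij}=C^{-1}\mathbf 1_{i\sim j}$ be the random walk on $G$. Passing to a subsequence if necessary, we assume that the following limits exist:
$$c_t=\lim\,C\,(W^t)_{ii}\in[0,1]\quad(t\ge2),\qquad\qquad \mathcal G=\sum_{t\ge2}c_t\in[1,\infty].\tag{4}$$
We call the wiring *transient* if $\mathcal G<\infty$. Finally, let $H_{ij}=W_{ij}\sum_\mu\xi_i^\mu\xi_j^\mu$ be the Hebb matrix.

**Theorem 1.** *For vertex-transitive graphs satisfying (2) and (4), the following hold.*

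*(a) We have $\eta_*\ge\eta_0-o(1)$. Solutions with $\eta(J)\le\eta_0+o(1)$ satisfy $\|J^+-\kappa H\|=o(1)$.*

*(b) If $\kappa^2\alpha(1+2\alpha\mathcal G)>1$, there is a constant $c>0$ such that $\eta_*\ge\eta_0+c$ w.h.p.*

*(c) If $150\,\alpha\mathcal G<1$ and*
$$\bar q:=\kappa^2\alpha\Big(1+\frac{2\alpha\mathcal G}{1-150\,\alpha\mathcal G}\Big)<1,$$
*then $\eta_*=\eta_0+o(1)$. Moreover, w.h.p. there are two solutions with symmetry $\eta_0+o(1)$ and overlap at most $2\bar q-1+o(1)$.*

*In particular, for every $\kappa>0$, the line (1) is reached at some positive load if and only if the wiring is transient.*

The *$d$-dimensional network* is the torus $(\mathbb Z/\ell\mathbb Z)^d$, with distinct neurons joined when their sup-distance is at most $R$. We take $R\to\infty$, $\ell/R\to\infty$ and $\log\ell=R^{o(1)}$.

**Theorem 2.** *The $d$-dimensional network is transient if and only if $d\ge3$. For fixed $\kappa>0$,*
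$$\eta_*-\eta_0=\begin{cases}\big(6+o_\alpha(1)\big)\,\kappa^4\alpha^4,&d=1,\\[4pt] \exp\Big[-\dfrac{\pi/12+o_\alpha(1)}{\kappa^2\alpha^2}\Big],&d=2.\end{cases}\tag{5}$$
*For $d=1,2$, any two solutions with symmetry $\eta_*+o(1)$ have overlap $1-o_\alpha(1)$.*

Here the thermodynamic limit is taken first. That is, for each $\theta>0$ and each sufficiently small fixed $\alpha$, the terms $o_\alpha(1)$ are w.h.p. at most $\theta$ in absolute value.

Part (a) of Theorem 1 is elementary. For arrays indexed by $(i,\mu)$, let $\|\cdot\|_p$ be the $L^p$ norm under the uniform probability measure. The slacks $s_i^\mu=\Delta_i^\mu-\kappa$ are nonnegative, so $\langle H,J^+\rangle=\langle H,J\rangle=(P/C)(\kappa+\|s\|_1)$. Also $\|H\|^2=\alpha+o(1)$, which is a special case of Lemma 1 below. Expanding the square gives, uniformly over solutions,
$$\frac{\eta(J)-\eta_0}{2}=\|J^+-\kappa H\|^2+2\kappa\alpha\|s\|_1+o(1).\tag{6}$$
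This proves (a).

## 3 Hebbian crosstalk: path approach

### 3.1 Path expansion

We build the couplings from self-avoiding paths through neurons and patterns. We also use auxiliary uniform signs $\sigma_{kl}=-\sigma_{lk}$, drawn independently for each edge of $G$ and independently of the patterns.

A *word* of level $m\ge0$ is a sequence $v=(v_0,\dots,v_m)$ of neurons in which at most one step $(v_{r-1},v_r)$ is *marked*. A marked step must be an edge of $G$. Unmarked steps are arbitrary. The word is *simple* if its letters are distinct.

For a simple word with $m'$ unmarked steps, put
$$Z_v=P^{-m'/2}\sum\ \prod_{r\text{ unmarked}}\xi^{\mu_r}_{v_{r-1}}\xi^{\mu_r}_{v_r}\prod_{r\text{ marked}}\sigma_{v_{r-1}v_r},$$
where the sum is over assignments of distinct patterns $\mu_r$ to the unmarked steps. Let $Z_v^\mu$ be $\xi^\mu_{v_0}$ times the same expression, restricted to assignments that avoid $\mu$. Both quantities are zero for words that are not simple.

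A *kernel* of level $m$ is a deterministic function on words of that level which is invariant under the automorphisms of $G$. It is an *edge kernel* if it vanishes unless $v_0\sim v_m$. We set
$$\langle f,f'\rangle=\frac1N\sum_vf(v)f'(v)=\sum_{v:\,v_r=k}f(v)f'(v).$$
The second equality holds for any position $r$ and neuron $k$, by transitivity. We allow finite sums of kernels of different levels, and different levels are orthogonal. An edge kernel $a$ defines a synaptic matrix, and a kernel $f$ defines an array:
$$[a]_{ij}=\sum_{v:\,v_0=j,\ v_m=i}a(v)Z_v,\qquad \{f\}_i^\mu=\sum_{v:\,v_m=i}f(v)Z_v^\mu .$$

Write $\bar v$ for the reversed word. Write $jv$ and $vj$ for the word with a letter $j$ attached by an unmarked step. We need the operators
$$(Tf)(v)=\pm f(\bar v),\qquad (Da)(v)=\frac1{\sqrt C}\sum_{j\sim v_m}a(jv),\qquad M=DTD^*,$$
where the minus sign is taken for marked words. The operator $T$ is an isometric involution and $[Ta]=[a]^{\mathsf T}$. We put $a^\pm=(1\pm T)a/2$.

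The adjoint of $D$ is given by $(D^*f)(jv)=C^{-1/2}\mathbf 1_{j\sim v_m}f(v)$, and $D^*f$ vanishes on words whose first step is marked. Hence $DD^*=1$, the operator $M$ is a self-adjoint contraction, and
$$\|(D^*f)^\pm\|^2=\tfrac12\langle f,(1\pm M)f\rangle,\qquad (Mf)(wi)=\pm\sum_jW_{ij}f(\bar wj).\tag{7}$$
In the second formula the minus sign is again for marked words. The kernel $Mf$ vanishes on words whose last step is marked.

Call a sequence of kernels of fixed level *flat* if $\|f\|=O(1)$ and
$$\phi(f)^2:=\max_{r\ne r'}\ \max_{k,l\in V}\sum_{v:\,v_r=k,\ v_{r'}=l}f(v)^2=O(1/C).$$
The second condition is empty at level zero. A sum over finitely many fixed levels is flat if each term is.

**Lemma 1.** *Flatness is preserved by $T$, by $D^*$, and by $(1-zM)^{-1}$ for fixed $0\le z<1$. For flat edge kernels $a,a'$ and flat kernels $f,f'$, uniformly in $i$ and $\mu$,*
$$\sum_j[a]_{ij}[a']_{ij}=\langle a,a'\rangle+o(1),\qquad \frac1P\sum_\mu\{f\}_i^\mu\{f'\}_i^\mu=\langle f,f'\rangle+o(1),\tag{8}$$
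$$\sum_j[a]_{ij}\xi_j^\mu=\{a+\alpha^{-1/2}Da\}_i^\mu+o(1).\tag{9}$$

The proof is in Appendix A.

Let $e$ and $e^\bullet$ be the level-one kernels equal to $C^{-1/2}$ on unmarked and on marked edges respectively, and zero elsewhere. Both are flat, and
$$H=\sqrt{P/C}\,[e],\qquad Te=e,\qquad \{De\}=\xi,\qquad Te^\bullet=-e^\bullet,\qquad De^\bullet=0,\qquad Me^\bullet=0 .$$
By (9), the crosstalk of the Hebb matrix is $\{\sqrt\alpha\,e\}$.

Fix $z\in[0,1)$, put $\epsilon=1-z$, and define the *potential* $\psi=(1-zM)^{-1}e$. By (7), $\psi(k,i)=\sqrt C\,(W(1-zW)^{-1})_{ki}$. Expanding in powers of $z$ gives
$$\begin{aligned}\langle\psi,e\rangle&=g:=\sum_{t\ge0}c_{t+2}z^t,\\ \|\psi\|^2&=g_1:=g+zg',\\ \langle\psi,(1-M)\psi\rangle&=g_2:=g-\epsilon g',\end{aligned}\tag{10}$$
where $g'=\mathrm dg/\mathrm dz$. These identities are exact with $C(W^t)_{ii}$ in place of $c_t$. At fixed $z$ the two versions differ by $o(1)$, and we use the same symbols for both. Since $g=\langle\psi,(1-zM)\psi\rangle$ and $0\le c_t\le c_2=1$,
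$$1\le g\le1/\epsilon,\qquad \epsilon g_1\le g,\qquad g_2\le g .\tag{11}$$

### 3.2 Construction of solutions

Equation (9) says that a kernel $a_{m+1}$ cancels the crosstalk of $a_m$ if $Da_{m+1}=-\sqrt\alpha\,a_m$. It then creates crosstalk of its own. Starting from an edge kernel $a_1$ of level one, we therefore define the *cascade*
$$f_m=-\sqrt\alpha\,(1-zM)^{-1}a_m,\qquad a_{m+1}=(1-zT)D^*f_m .\tag{12}$$
It satisfies $Da_{m+1}=-\sqrt\alpha\,a_m$ and $a_{m+1}^\pm=(1\mp z)(D^*f_m)^\pm$. Taking $z$ close to one favours antisymmetric corrections. We measure their size by
$$\mathcal E_m=\frac{\|a_m^+\|^2}{1-z}+\frac{\|a_m^-\|^2}{1+z},\qquad\text{so that}\qquad\|a_m\|^2\le2\mathcal E_m,\quad\|a_m^+\|^2\le\epsilon\,\mathcal E_m .\tag{13}$$

Convergence is controlled by a local resistance of the graph. Put $\Gamma=(1-z^2W^2)^{-1}$. Let $\beta$ be the maximum of $y^{\mathsf T}\Gamma y$ over unit vectors $y\in\mathbb R^V$ that have **zero sum** and are supported in $\partial k\cup\partial k'$, where $k$ and $k'$ have a common neighbour ($k=k'$ is allowed). Such vectors satisfy $(\sum_j|y_j|)^2\le2C$. Since $(W^{2t})_{jl}\le(W^{2t})_{ii}$ by Cauchy–Schwarz and transitivity,
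$$1\le\beta\le1+2g\le3g .\tag{14}$$

**Lemma 2.** *For $a_1=\sqrt\alpha\,e$ we have $\mathcal E_2=\alpha^2g$, and for $a_1=e^\bullet$ we have $\mathcal E_2=\alpha$. In both cases $\mathcal E_m\le(49\alpha\beta)^{m-2}\mathcal E_2$ for all $m\ge2$.*

The proof is in Appendix B. The ratio involves $\beta$ rather than $g$, which matters in one and two dimensions: there $\beta$ stays bounded while $g$ diverges.

The small residue of a truncated cascade is removed by the following Kashin-type representation (see [16]), proved in Appendix C. Here $\xi_j=(\xi_j^\mu)_\mu$, and $|\cdot|$ is the Euclidean norm.

**Lemma 3.** *If $\alpha\le1/49$, then w.h.p., for every $i$, every $r\in\mathbb R^P$ can be written as $\sum_{j\sim i}F_j\xi_j$ with $\max_j|F_j|\le10|r|/C$.*

**Proposition 1.** *Fix $z\in[0,1)$ and $\rho<1$ such that eventually $49\alpha\beta\le\rho$. Suppose that*
$$q:=\kappa^2\alpha+\kappa^2\alpha^2\Big(\epsilon^2g_1+2g_2+\frac{2\rho g}{1-\rho}\Big)<1 .\tag{15}$$
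*Then w.h.p. there are two solutions with overlap at most $2q-1+o(1)$, each satisfying $\max_i|\eta_i(J)-\eta(J)|=o(1)$ and*
$$\eta(J)-\eta_0\le2\kappa^2\alpha^2\epsilon^2g_1+\frac{2\epsilon}{1-\rho}\big(\rho\kappa^2\alpha^2g+\alpha\big)+o(1).\tag{16}$$

*Proof.* Let $a_m$ and $b_m$ be the cascades started from $\sqrt\alpha\,e$ and $e^\bullet$. They are flat by Lemma 1. The first lives on unmarked words and the second on marked words, so they are orthogonal, and so are their symmetric parts.

For the first cascade $f_1=-\alpha\psi$. Hence (7) gives $\|a_2^+\|^2\le\alpha^2\epsilon^2g_1$ and $\|a_2^-\|^2\le2\alpha^2g_2$. Truncate at a level $m_0$, and put $a=\sum_{m\le m_0}a_m$ and $b=\sum_{m\le m_0}b_m$. By Lemma 2 and (13),
$$\kappa^2\|a\|^2\le q,\qquad \|a^+\|^2\le\alpha+\alpha^2\epsilon^2g_1+\frac{\epsilon\rho\alpha^2g}{1-\rho},\qquad \|b^+\|^2\le\frac{\epsilon\alpha}{1-\rho}.\tag{17}$$

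Choose $\kappa'>\kappa$ with $(\kappa'/\kappa)^2q<1$. Since $\|b\|\ge1$, there is $\tau\in[0,1]$ for which the two kernels $h=\kappa'a\pm\tau b$ have norm one. Their scalar product is $2\kappa'^2\|a\|^2-1$. By (8), all rows and columns of $[h]$ have norm $1+o(1)$, and uniformly in $i$,
$$\eta_i([h])=\langle h,Th\rangle+o(1)=-1+2\kappa'^2\|a^+\|^2+2\tau^2\|b^+\|^2+o(1).$$
By (9) the fields telescope:
$$\sum_j[h]_{ij}\xi_j^\mu=\kappa'\xi_i^\mu+\{\kappa'a_{m_0}\pm\tau b_{m_0}\}_i^\mu+o(1).$$

Let $\theta>0$. By Lemma 2 and (8), we can fix $m_0$ so that w.h.p. every residue $r_i=\kappa'\xi_i-\sum_j[h]_{ij}\xi_j$ has $|r_i|\le\theta\sqrt C$. Lemma 3 applies because $49\alpha\le\rho<1$. It gives a matrix $F$, supported on the edges, with entries at most $10\theta/\sqrt C$ in absolute value, such that all stabilities of $[h]+F$ equal $\kappa'$.

The rows and the columns of $F$ have norm at most $10\theta$. Divide each row of $[h]+F$ by its norm, which is $1+O(\theta)$. For small $\theta$ the result is a solution. The overlap and every $\eta_i$ have changed by $O(\theta)$. Letting $\kappa'\downarrow\kappa$ and $\theta\downarrow0$ by a diagonal argument, and using (17), completes the proof. ∎

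### 3.3 A certificate of unsatisfiability

The potential $\psi$ also gives a bound in the opposite direction. Put
$$\Lambda=\{\psi\},\qquad B_{ij}=\alpha^{-1/2}\,W_{ij}\sum_\mu\Lambda_i^\mu\xi_j^\mu .$$

**Proposition 2.** *Fix $z\in[0,1)$ and $\delta>0$. Then $\|B^-\|^2=g_2/2+o(1)$. Uniformly over solutions with $\eta(J)\le\eta_0+2\delta$,*
$$-\langle B^-,J\rangle\ge\kappa\alpha g-\sqrt{(1+\alpha)g_1}\,\Big[\delta^{1/2}+K(\kappa^2\alpha)^{-1/3}\delta^{2/3}\Big]-o(1),\tag{18}$$
*where $K$ is an absolute constant.*

*Proof.* For $j\sim i$, the sum $\sum_\mu\xi_j^\mu Z^\mu_{(k,i)}$ equals $\sqrt P\,Z_{(j,k,i)}$ if $k\ne j$, and $(P-1)Z_{(j,i)}$ if $k=j$. Therefore, up to a deterministic factor $1+o(1)$ in each term,
$$B=[D^*\psi]+\sqrt\alpha\,[\psi_E],$$
where $\psi_E$ is the restriction of $\psi$ to edges. Note that $T\psi_E=\psi_E$. From (7), (8) and (10) we get, up to $o(1)$,
$$\|B^-\|^2=g_2/2,\qquad \|B^+\|^2\le(1+\alpha)g_1,\qquad \langle B,H\rangle=\alpha g .$$
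By (6), $\|J^+-\kappa H\|^2\le\delta+o(1)$. Writing $J=\kappa H+(J^+-\kappa H)+J^-$, we obtain
$$\langle B,J\rangle\ge\kappa\alpha g-\sqrt{(1+\alpha)g_1\delta}+\langle B^-,J\rangle-o(1).\tag{19}$$

On the other hand, the definition of $B$ gives
$$\langle B,J\rangle=\frac1{\sqrt\alpha\,NC}\sum_{i,\mu}\Lambda_i^\mu\xi_i^\mu(\kappa+s_i^\mu)\le\sqrt\alpha\,\|\Lambda\|_6\,\|s\|_1^{2/3}\|s\|_2^{1/3}+o(1).\tag{20}$$
The term with $\kappa$ is $o(1)$ by (8), because $\Lambda$ and $\xi$ come from different levels. The other term is bounded by Hölder's inequality. It remains to bound the three norms.

First, (6) gives $\|s\|_1\le\delta/(2\kappa\alpha)+o(1)$.

Second, a $C\times P$ matrix of independent signs has operator norm at most $K'(\sqrt C+\sqrt P)$ with probability at least $1-2\mathrm e^{-C}$, where $K'$ is absolute [17, Theorem 4.4.5]. We apply this to all $N$ neighbourhoods. Since the rows of $J$ are unit vectors, w.h.p. $\|s\|_2\le\|\Delta\|_2\le2K'(1+\alpha^{-1/2})$.

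Third, fix $i$ and $\mu\ne\nu$. Up to an error of $L^2$ norm $O(C^{-1/2})$,
$$(\Lambda_i^\mu,\Lambda_i^\nu)=\sum_{k\ne i}\psi(k,i)\Big(\frac1{\sqrt P}\sum_{\lambda\ne\mu,\nu}\xi_k^\lambda\xi_i^\lambda\Big)(\xi_k^\mu,\xi_k^\nu).$$
The summands are independent and centred, with fourth moments $O(\psi(k,i)^4)$, and $\max|\psi|\to0$ by flatness. By Lyapunov's theorem the pair converges in law to two independent $\mathcal N(0,g_1)$ variables. All its moments are bounded, by the tail bound (24) below. Hence $P^{-1}\sum_\mu(\Lambda_i^\mu)^6\to15g_1^3$ in $L^2$. By transitivity the same holds for the average over $i$, so $\|\Lambda\|_6\le2\sqrt{g_1}$ w.h.p.

Inserting these bounds in (20) and comparing with (19) proves (18). ∎

### 3.4 The transience criterion

We can now finish the proof of Theorem 1.

For (b), if $\kappa^2\alpha>1$ then $\eta_0>1$, and by (a) there is w.h.p. no solution. Otherwise, since $g\uparrow\mathcal G$ as $z\uparrow1$, we can fix $z$ with $2\kappa^2\alpha^2g>1-\kappa^2\alpha$. By (a), every solution has $\|J^-\|^2\le1-\kappa^2\alpha+o(1)$. Together with $g_2\le g$, this gives
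$$-\langle B^-,J\rangle\le\sqrt{g(1-\kappa^2\alpha)/2}+o(1).$$
The square root is strictly smaller than $\kappa\alpha g$. This contradicts (18) for small fixed $\delta$, so w.h.p. $\eta_*>\eta_0+2\delta$.

For (c), the bound (14) lets us take $\rho=150\,\alpha\mathcal G$ in Proposition 1, for every $z$. By (11), $\epsilon^2g_1\le\epsilon\mathcal G$ and $g_2\le\mathcal G$. Hence $\limsup_{z\uparrow1}q\le\bar q<1$, and the bound in (16) tends to zero as $z\uparrow1$. A diagonal argument, together with (a), gives the claim. ∎

## 4 Finite-dimensional networks

### 4.1 Return probabilities and local resistance

In the $d$-dimensional network, a step of the walk divided by $R$ is asymptotically uniform on $[-1,1]^d$. Let $p_t$ be the density of a sum of $t$ independent uniform variables on $[-1,1]$. Convergence of Riemann sums gives $c_t=(2p_t(0))^d$. The local central limit theorem then gives
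$$c_t\sim\Big(\frac6{\pi t}\Big)^{d/2}\qquad(t\to\infty).$$
Thus $\mathcal G<\infty$ exactly when $d\ge3$. For $d\le2$, the Abelian theorem for power series, applied to $g$ and $g'$, shows that as $\epsilon\to0$
$$\begin{array}{llll}d=1:&g\sim\sqrt{6/\epsilon},&g_1\sim g/(2\epsilon),&g_2\sim g/2,\\[2pt] d=2:&g\sim\frac6\pi\log(1/\epsilon),\quad&g_1\sim6/(\pi\epsilon),\quad&g_2\sim g .\end{array}\tag{21}$$

We next show that $\beta$ is bounded independently of $z$. Below, $K_d$ denotes constants that depend only on $d$. The eigenvalues of $W$ are indexed by the wave vectors $p\in(-\pi,\pi]^d$ of the torus:
$$\hat W(p)=\frac1C\Big[\prod_{r=1}^d\frac{\sin((R+\frac12)p_r)}{\sin(p_r/2)}-1\Big].$$
For large $R$ they satisfy $1-z^2\hat W(p)^2\ge1-\hat W(p)^2\ge K_d^{-1}\min(1,R^2|p|^2)$.

A vector $y$ in the definition of $\beta$ has zero sum, support of diameter $O(R)$, and $(\sum_j|y_j|)^2\le2C$. Its Fourier transform therefore obeys $|\hat y(p)|^2\le K_dCR^2|p|^2$. Now consider
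$$y^{\mathsf T}\Gamma y=\frac1N\sum_p\frac{|\hat y(p)|^2}{1-z^2\hat W(p)^2}.$$
The zero mode contributes nothing. There are at most $K_dN/C$ modes with $0<R|p|\le1$, and each contributes at most $K_dC/N$. The remaining modes contribute at most $K_d$ in total, by Parseval's identity. So $\beta\le K_d$, and we may take $\rho=O(\alpha)$ in Proposition 1, uniformly in $z$.

### 4.2 Asymptotic behaviour at small load

We choose $z$ as a function of $\alpha$, apply the two propositions at fixed $\alpha$, and then let $\alpha\to0$. Put $\hat B=-B^-/\|B^-\|$. Every solution has norm one, so $\langle\hat B,J\rangle\le1$.

**One dimension.** For a constant $\lambda>0$, choose $z$ so that $\kappa^2\alpha^2g=\lambda$. By (21), $\epsilon\sim6\kappa^4\alpha^4/\lambda^2$ and $q\to\lambda$. For $\lambda<1$, Proposition 1 gives
$$\eta_*-\eta_0\le(\lambda+o_\alpha(1))\,\epsilon=(6/\lambda+o_\alpha(1))\,\kappa^4\alpha^4 .$$
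Letting $\lambda\uparrow1$ proves the upper bound in (5).

Now take $\lambda=1$ and $2\delta=x\epsilon$, with $x>0$ constant. The ratio of the second term in the bracket of (18) to the first is $O(\alpha^{1/3})$. Divide (18) by $\|B^-\|\sim\sqrt g/2$. We find that every solution with $\eta(J)\le\eta_0+x\epsilon$ satisfies
$$\langle\hat B,J\rangle\ge2-\sqrt x-o_\alpha(1).\tag{22}$$
This is impossible for $x<1$, which proves the lower bound.

**Two dimensions.** Choose $z$ so that $2\kappa^2\alpha^2g=\lambda$. By (21),
$$\log(1/\epsilon)\sim\frac{\lambda\pi}{12\kappa^2\alpha^2},\qquad q\to\lambda .$$
For $\lambda<1$, Proposition 1 gives $\eta_*-\eta_0\le O(\alpha)\,\epsilon\le\epsilon$.

For any $\lambda$, take $\delta=\epsilon$ in (18). The subtracted term stays bounded, while $\|B^-\|\sim\sqrt{g/2}$ diverges. Hence every solution with $\eta(J)\le\eta_0+2\epsilon$ satisfies
$$\langle\hat B,J\rangle\ge\sqrt\lambda-o_\alpha(1).\tag{23}$$
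This is impossible for $\lambda>1$. Letting $\lambda$ tend to one from both sides proves (5).

**Overlaps.** By the upper bounds just proved, solutions with symmetry $\eta_*+o(1)$ satisfy (22) for every fixed $x>1$ when $d=1$. They satisfy (23) for every fixed $\lambda<1$ when $d=2$. So for any $\theta>0$ and small $\alpha$, they all have overlap at least $1-\theta$ with one unit matrix $\hat B$. Their mutual overlaps are then at least $1-4\theta$. This completes the proof of Theorem 2. ∎

## 5 Discussion

Dilution alone does not decide whether the GGY line is reached. A ring or a planar sheet with $C\approx N^{0.01}$ misses it at every positive load. A three-dimensional network with $C\approx N/\log N$ reaches it at small load. The complete graph has $c_t=1$ for all $t$ and misses it. If the neurons form a square array and each is joined to its whole row and column, then $c_t=2^{2-t}$ and $\mathcal G=2$, so the line is reached.

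The geometry also controls the length of the segment. For transient wiring and large $\kappa$, parts (b) and (c) of Theorem 1 place its end in the window
$$\frac1\alpha=\kappa^2+2\mathcal G+O(\kappa^{-2}),$$
where the error depends on $\mathcal G$. Graphs of diverging girth have $\mathcal G=1$, which agrees with the replica value $1/\alpha=\kappa^2+2$.

Our results support the explanation given in [5] for the overlap being below one, and show where it applies. On a transient graph at small load, cancelling the crosstalk uses only a small part of the antisymmetric norm. The rest is free, so nearly opposite solutions survive up to the transition. In one and two dimensions, the transition at small load occurs when transporting the crosstalk uses almost all of that norm. The last solutions are then close to a single matrix. In two dimensions the boundary differs from the line (1) by less than any power of $\alpha$, so an expansion of the boundary in the load would not reveal this change.

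Several questions remain open. We have not found the exact end of the segment at general margin, nor the volume of solutions. Condition (2) excludes the regime $C\sim\log N$ of [4], and our solutions have equal row symmetries only up to $o(1)$. It would also be interesting to extend the criterion to inhomogeneous graphs, such as a planar sheet with a small fraction of random long-range connections.

## Appendix A. Details of the path expansion

We prove Lemma 1. We use the following tail bound [18, Theorem 9.23]: a nonzero polynomial $Y$ of degree at most $k$ in independent uniform signs satisfies
$$\mathbb P\big(|Y|\ge t\,(\mathbb EY^2)^{1/2}\big)\le\exp\Big(-\frac k{2\mathrm e}\,t^{2/k}\Big)\qquad\text{for }t\ge(2\mathrm e)^{k/2}.\tag{24}$$
By (2) and a union bound, any $NP$ polynomials of bounded degree and $L^2$ norm $O(C^{-1/4})$ are uniformly $o(1)$. So for (8) and (9) it suffices to estimate second moments.

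**Flatness.** The functional $\phi$ is a seminorm, and $\phi(Tf)=\phi(f)$. The operator $D^*$ leaves the sums defining $\phi^2$ unchanged for two old letters. A sum in which the new letter is fixed is at most $\|f\|^2/C$.

By (7) and Jensen's inequality, $(Mf)(wi)^2\le\sum_jW_{ij}f(\bar wj)^2$. Since $W$ is doubly stochastic, $\phi(Mf)\le\phi(f)$. Summing the geometric series gives $\phi((1-zM)^{-1}f)\le\phi(f)/\epsilon$.

Taking $k=l$ in the definition of $\phi$ also shows that words which are not simple carry only $O(1/C)$ of the squared norm of a flat kernel.

**Proof of (8).** Let $\mathcal H$ be the graph whose vertices are the neurons and the patterns, and whose edges are those of $G$ together with all pairs $\{k,\mu\}$. Each edge of $\mathcal H$ carries an independent sign. For a path $\gamma$, let $\chi_\gamma$ be the product of its signs.

Fix $i$. Both vectors $([a]_{ij})_j$ and $(P^{-1/2}\{f\}_i^\mu)_\mu$ have the form
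$$X_u=\sum_{\gamma:\,u\to i}c(\gamma)\chi_\gamma\qquad(u\ne i),$$
with a sum over self-avoiding paths of bounded length in $\mathcal H$. Distinct such paths have distinct edge sets, so the $\chi_\gamma$ are orthonormal. Hence $\mathbb E|X|^2=\sum_\gamma c(\gamma)^2$, which equals the squared norm of the kernel up to $O(1/C)$. Moreover,
$$\sum_{\gamma\ni u}c(\gamma)^2=O(1/C)\qquad\text{for every vertex }u\ne i.\tag{25}$$
For neurons this follows from flatness. For patterns it follows from the symmetry among their labels.

Expand $\mathbb E|X|^4$ over quadruples of paths in which $\gamma_1,\gamma_2$ have a common starting point, and so do $\gamma_3,\gamma_4$. A term vanishes unless every edge is used an even number of times. In particular, every vertex that occurs lies on at least two paths.

Suppose first that every such vertex other than $i$ lies on exactly two paths. The starting point of $\gamma_1$ then lies only on $\gamma_1$ and $\gamma_2$, so their first edges agree. Repeating the argument along the path gives $\gamma_1=\gamma_2$, and likewise $\gamma_3=\gamma_4$. These terms sum to at most $(\mathbb E|X|^2)^2$.

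In the remaining terms, some vertex $u\ne i$ lies on at least three paths. Group these terms by the lengths of the paths and the coincidences among their vertices. There are boundedly many groups. Within a group, take absolute values and sum over the vertices other than $u$ and $i$, one at a time. At each step use
$$\sum_x\prod_{r\in I}\varphi_r(x)\le\prod_{r\in I}\Big(\sum_x\varphi_r(x)^2\Big)^{1/2},$$
which holds for nonnegative functions whenever $|I|\ge2$. What remains is $O(1)\sum_u\prod_{r\in I}n_r(u)$ with $|I|\ge3$. Here $\sum_un_r(u)^2=O(1)$, and $\max_un_r(u)=O(C^{-1/2})$ by (25). The sum is therefore $O(C^{-1/2})$.

Thus $\operatorname{Var}|X|^2=O(C^{-1/2})$. Equation (8) follows from (24) and polarization.

**Proof of (9).** Take a path $\gamma:j\to i$ in $[a]_{ij}$ and multiply it by $\xi_j^\mu$. There are three cases.

1. The path avoids $\mu$. The product is a self-avoiding path from $\mu$ to $i$. These terms sum to $\{a\}_i^\mu$.

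2. The first edge of the path is $\{j,\mu\}$. This edge cancels. These terms sum to $\sqrt{C/P}\,\{D\tilde a\}_i^\mu$, where $\tilde a$ is the restriction of $a$ to simple words. Every kernel $h$ satisfies $\mathbb E(\{h\}_i^\mu)^2\le\|h\|^2$, and $\|a-\tilde a\|^2=O(1/C)$. So this sum differs from $\alpha^{-1/2}\{Da\}_i^\mu$ by $O(C^{-1/2})$ in $L^2$.

3. The path visits $\mu$ later. In the resulting edge set, $\mu$ has degree three. Deleting one of these three edges recovers $\gamma$, so each monomial arises at most three times. The sum of these terms has second moment at most $3\sum_{\gamma\ni\mu}c(\gamma)^2=O(1/C)$.

Together with (24), this proves (9). ∎

## Appendix B. Convergence of the cascade

We prove Lemma 2. Introduce the norm $\|h\|_*^2=\langle h,(1-zM)^{-1}h\rangle$. By (7) and (12),
$$\mathcal E_{m+1}=\langle f_m,(1-zM)f_m\rangle=\alpha\|a_m\|_*^2 .\tag{26}$$
The two values of $\mathcal E_2$ follow from (10) and from $Me^\bullet=0$.

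By (7), $M^2$ acts as $W^2$ on the last letter of words whose last step is unmarked, and as zero on the other words. We also have
$$(1-zM)^{-1}=(1+zM)(1-z^2M^2)^{-1}\preceq2\,(1-z^2M^2)^{-1}.\tag{27}$$
Let $L=TD^*T$. This isometry spreads the last letter uniformly over the neighbours of the first:
$$(Lh)(wi)=\sqrt C\,W_{w_0i}\,h(w).$$
Put $Q=CW^2\Gamma$. Its diagonal entries are all equal, and they are at most $g$. We need three estimates.

*First, $\|a-LL^*a\|_*^2\le2\beta\|a\|^2$ for every edge kernel $a$.* For each word $w$, the function $i\mapsto(a-LL^*a)(wi)$ is supported on $\partial w_0$ and has zero sum. The estimate follows from (27) and the definition of $\beta$. Words with a marked last step are covered because $\beta\ge1$.

*Second, $\|Lh\|_*^2\le2g\|h\|^2$ for every kernel $h$.* Indeed, (27) gives the bound $2Q_{kk}\|h\|^2$.

*Third, $\|Lh\|_*^2\le2\beta\|h\|^2$ for every edge kernel with $Th=-h$.* Let $k$ and $l$ be the first and last letters of $w$, so that $k\sim l$ whenever $h(w)\ne0$. By (7), $(MLh)(wi)=-\sqrt C\,(W^2)_{li}\,h(w)$. The identity in (27) then gives
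$$\|Lh\|_*^2=\frac1N\sum_wh(w)^2\big[Q_{kk}-z(QW)_{kl}\big].$$
The bracket equals
$$\epsilon Q_{kk}+z\sum_{k'}W_{k'l}\,(Q_{kk}-Q_{kk'}).$$
The first term is at most one, by (11). In the second, $k$ and $k'$ share the neighbour $l$. Moreover $Q_{kk}-Q_{kk'}=\frac12y^{\mathsf T}\Gamma y$ with $y=C^{-1/2}(\mathbf 1_{\partial k}-\mathbf 1_{\partial k'})$. This vector has zero sum and $|y|^2\le2$. So the bracket is at most $1+\beta\le2\beta$, as claimed.

Now let $m\ge2$. From $Ta_m=2a_m^+-a_m$ and $Da_m=-\sqrt\alpha\,a_{m-1}$ we get
$$L^*a_m=TDTa_m=2TDa_m^++\sqrt\alpha\,a_{m-1}^+-\sqrt\alpha\,a_{m-1}^- .$$
Write $a_m=(a_m-LL^*a_m)+LL^*a_m$ and apply the three estimates:
$$\|a_m\|_*\le\Big(\sqrt{2\beta}\,\|a_m\|+2\sqrt{2g}\,\|a_m^+\|\Big)+\sqrt\alpha\Big(\sqrt{2g}\,\|a_{m-1}^+\|+\sqrt{2\beta}\,\|a_{m-1}^-\|\Big).$$

The factor $g$ multiplies only symmetric parts, and $g\|a_m^+\|^2\le\mathcal E_m$ by (11) and (13). The first group of terms is therefore at most $5\sqrt{\beta\mathcal E_m}$. For $m=2$, the second group, including its factor $\sqrt\alpha$, is at most $\sqrt{2\beta\mathcal E_2}$ for either choice of $a_1$. For $m\ge3$ it is at most $4\sqrt{\alpha\beta\mathcal E_{m-1}}$. By (26),
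$$\sqrt{\mathcal E_3}\le7\sqrt{\alpha\beta\,\mathcal E_2},\qquad \sqrt{\mathcal E_{m+1}}\le\sqrt{\alpha\beta}\,\Big(5\sqrt{\mathcal E_m}+4\sqrt{\alpha\mathcal E_{m-1}}\Big)\quad(m\ge3).$$
Since $\beta\ge1$ and $5+4/7<7$, induction gives $\mathcal E_m\le(49\alpha\beta)^{m-2}\mathcal E_2$. ∎

## Appendix C. Removal of the residual crosstalk

We prove Lemma 3. Let $\omega(t)=\min(|t|,3)$, so that $\omega(t)\ge|t|-t^2/12$. For a unit vector $y\in\mathbb R^P$, the variable $Y=\xi_j\cdot y$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. Hölder's inequality gives $\mathbb E|Y|\ge1/\sqrt3$, and hence $\mathbb E\,\omega(Y)\ge0.49$.

Symmetrization and the contraction principle give
$$\mathbb E\sup_{|y|=1}\Big(\mathbb E\,\omega(\xi_j\cdot y)-\frac1C\sum_{j\sim i}\omega(\xi_j\cdot y)\Big)\le2\sqrt{P/C}\le\frac27 .$$
Changing one vector $\xi_j$ changes the supremum by at most $3/C$. By McDiarmid's inequality, the supremum exceeds its mean by $0.1$ with probability at most $\mathrm e^{-C/450}$. A union bound over $i$ shows that w.h.p.
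$$\sum_{j\sim i}|\xi_j\cdot y|\ge\frac C{10}\,|y|\qquad\text{for all }i\text{ and }y .$$
The left-hand side is the support function of the convex set $\{\sum_{j\sim i}F_j\xi_j:\max_j|F_j|\le1\}$. This set therefore contains the ball of radius $C/10$, and the lemma follows by scaling. ∎
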